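# When Semantic Annihilation Loses No Information: A Threshold and an Isomorphism Theorem for Selective Erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semantic annihilator erases symbols online so that the stream of a prescribed probabilistic finite state automaton (PFSA) becomes white noise. We determine how much information this must destroy, for every strongly connected PFSA with positive symbol probabilities. Let $h$ be the entropy rate, normalized so that white noise has entropy one, and let $R$ be the supremum of the fraction of symbols an annihilator can keep. The infimum of the loss is $\max(h-R,0)$ per symbol. If $h<R$, there is a randomized annihilator from whose output the stream, erased symbols included, is recovered without error and with sublinear delay. There is also a deterministic, time-invariant rule, depending measurably on the past of the stationary stream, whose white output determines that entire stream. This is an isomorphism theorem of Ornstein's type in which the code can only erase. If $h>R$, neither object exists. Non-uniform memoryless patterns have $h>R$. Large random PFSA have $h<R$ with probability tending to one, when their rows are i.i.d., non-constant, bounded away from zero and uniform on average.

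## I. Introduction and Motivation

This paper concerns the price of classifying a symbolic stream by erasing part of it.

Chattopadhyay, Wen and Ray [1] proposed to recognize a PFSA pattern with a *semantic annihilator*. The device discards some of the observed symbols, and the survivors are independent and equiprobable when the pattern is present. A test for the pattern is thereby replaced by a test for white noise. The idea was later developed into data smashing [2].

The motivating analogy in [1] is the matched filter. However, a matched filter retains all the evidence relevant to its decision, and a classical whitening filter can be inverted. An annihilator throws observations away and does not report where they stood. Indeed, the annihilator of [1] loses information at a positive rate on every pattern (Remark 1). This leads to the problem studied here:

*For which patterns can selective erasure produce exact white noise and still preserve all the information in the observed stream?*

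For strongly connected PFSA with positive symbol probabilities, the answer depends on the entropy rate $h$ and the erasure capacity $R$. Lossless annihilation is possible if $h<R$ and impossible if $h>R$. When $h<R$, a deterministic time-invariant rule compresses the stationary stream exactly to its entropy, only by deleting letters. We also prove that $h<R$ is the typical case in a natural model of large random automata.

The closest earlier results come from ergodic theory. Sinai [3] and Ornstein [4] showed that entropy governs the existence of factor maps onto, and isomorphisms between, independent processes. Del Junco [5] made such isomorphisms causal. Kakutani equivalence [6] allows one to discard time instants, but also allows the remaining symbols to be recoded freely. Ball [7], Quas and Soo [8], and Soo [9] studied codes between independent processes under the constraint that each symbol may only decrease. Our constraint is different: the output must be a subsequence of the input, chosen without lookahead. This brings in the second quantity $R$. Efficient randomness extractors [10] also produce white noise, but they may rewrite their input.

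Two borrowed ideas are central. The first is to replace a coder's random choices by information that still needs to be stored, as in bits-back coding [11], [12] and reversible data hiding [13]. The second is the Baire category method of Burton and Rothstein [14], applied to causal couplings in [15] and to monotone couplings in [8].

The remaining sections are arranged as follows. Section II fixes the definitions. Section III reduces general annihilators to finite blocks. Section IV describes a machine that recycles erased information, and Section V builds lossless and deterministic annihilators from it. Section VI proves the isomorphism theorem. Section VII contains the main result and its consequences for classification. Section VIII verifies the criterion for random patterns, and Section IX concludes.

## II. Preliminary Concepts

The alphabet is $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Entropies and $\log$ are in base $k$. *White noise* is an i.i.d. uniform sequence over $\Sigma$.

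**Definition 1 (Pattern).** A pattern is a PFSA $G=(Q,\Sigma,\delta,q_0,\widetilde\Pi)$ with a strongly connected graph and $\widetilde\Pi(q,\sigma)\ge a$ for all $q,\sigma$ and some $a>0$. From state $S_{t-1}$ it emits $X_t$ with law $\widetilde\Pi(S_{t-1},\cdot)$ and moves to $S_t=\delta(S_{t-1},X_t)$.

These are the patterns considered in [1].

**Notation 1.** We write $p_q(x)$ for the probability of emitting the word $x$ from $q$, and $p=p_{q_0}$. The stationary distribution is $\wp$, and
$$h=\sum_q\wp(q)\,H(\widetilde\Pi(q,\cdot))\in(0,1].$$
The ergodic theorem for Markov chains gives $-\log p(X_1^T)/T\to h$ almost surely and in mean. Unless stated otherwise, the stream is generated by $G$ from $S_0=q_0$.

**Definition 2 (Annihilator).** An *eraser* chooses $K_t\in\{0,1\}$ as a function of $X_1^t$ and a private random seed independent of the stream. It keeps $X_t$ if $K_t=1$. The word of symbols kept up to time $T$ is $V_T$; their positions are not reported. An eraser is *deterministic* if it uses no seed. It is an *annihilator* if its output is infinite and white. Its *rate* and its *loss* are, respectively,
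$$\limsup_{T\to\infty}\frac{E|V_T|}{T},\qquad \limsup_{T\to\infty}\frac{H(X_1^T\mid V_T)}{T}.$$
The *erasure capacity* $R$ is the supremum of the rates of annihilators.

Two elementary moves will recur. To *transcribe* a word is to wait for each of its letters in turn and keep it. To *return* is to erase until the state is $q_0$. The waiting times for a letter and for a state have exponential tails, uniformly in the current state. Transcribing a private white sequence shows that $R\ge a$.

**Definition 3 (Lossless Annihilator).** An annihilator is *lossless* if there is a decoder $\mathcal D:\Sigma^\star\to\Sigma^\star$ such that:

1. for every input stream, seed and $T$, the word $\mathcal D(V_T)$ is a prefix of $X_1^T$;
2. when the input comes from $G$, the *delay* $T-|\mathcal D(V_T)|$ is $o(T)$ almost surely.

**Definition 4 (Stationary Annihilator).** Let $\lambda$ be a stationary law of $(S_t,X_t,K_t)_{t\in\mathbb Z}$ with $S_t=\delta(S_{t-1},X_t)$. Its rate is $r(\lambda)=\lambda(K_0=1)$. For a nonempty word $y$, let $E_y$ be the event that $K_0=1$ and the first $|y|$ symbols kept from time $0$ onward spell $y$. We call $\lambda$ a *stationary annihilator* if:

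1. given $(S_t,X_t,K_t)_{t\le0}$, the symbol $X_1$ has law $\widetilde\Pi(S_0,\cdot)$;
2. $\lambda(E_y)=r(\lambda)k^{-|y|}$ for every nonempty $y$.

It is *deterministic* if $K_0$ is almost surely a function of $(X_t)_{t\le0}$. It is *invertible* if almost surely infinitely many symbols are kept in both time directions and, given $K_0=1$, the two-sided sequence of kept symbols determines $(X_t,K_t)_{t\in\mathbb Z}$ almost surely.

Condition 1 forbids lookahead, and condition 2 says that the output is white. The set of stationary annihilators, with the weak topology, is denoted by $\mathscr S$. It includes the law $\lambda^0$ that erases everything.

An eraser *has frequencies* $\lambda$ if, almost surely, every finite word in the triples $(S_t,X_t,K_t)$ has limiting frequency equal to its $\lambda$-probability.

**Lemma 1.** The set $\mathscr S$ is compact and convex. If an annihilator has frequencies $\lambda$, then $\lambda\in\mathscr S$.

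*Proof.* Condition 1 consists of linear equations between cylinder probabilities. Frequencies satisfy them by the strong law for bounded martingale differences.

Condition 2 is also linear. Approximate $E_y$ by the cylinder event that $y$ is completed within $[0,w)$. An interval of length $w$ contains at most $|y|$ kept times $t$ for which $[t,t+w)$ has fewer than $|y|$ kept times. The approximation error is therefore at most $|y|/w$, both for stationary laws and for limiting frequencies. Hence condition 2 passes to weak limits, and it holds for the frequencies of an annihilator. ∎

## III. Reduction to Blocks

**Definition 5 (Cycle and Block).** A *cycle* is an eraser that starts in state $q_0$ and stops, by an online decision, at a time $\tau\ge1$ with $S_\tau=q_0$ and $E\tau<\infty$. Its output is $V=V_\tau$. It is *white* if its repetition with independent seeds is an annihilator. A *block of size* $m\ge1$ is a cycle for which $V$ is uniform on $\Sigma^m$ and $\tau$ has an exponential tail.

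By the renewal-reward theorem, the repetition of a cycle has frequencies. We call them the *law* of the cycle; the corresponding rate is $E|V|/E\tau$. A white cycle, and in particular a block, has its law in $\mathscr S$ and has rate at most $R$.

The next lemma turns nearly full entropy into exact whiteness.

**Lemma 2 (Correction).** Let a cycle satisfy $\ell=E|V|>0$ and $H(V)\ge(1-\varepsilon)\ell$, with $\varepsilon\ge0$. Put
$$\eta=k\sqrt{\left(\varepsilon+\frac{\log(3\ell+3)}{\ell}\right)\ln k}.$$
If $\eta<1$, the cycle can be made white by erasing online at most $\eta\ell$ further symbols in expectation. This changes the probability of a cylinder of width $w$ under its law by at most $w\eta$.

*Proof.* Given that $V$ begins with $v$, let $e_v$ be the probability that it ends there. Let $\pi_v$ be the law of its next letter, given that there is one. When the cycle has produced $v$ and is about to keep $\sigma$, keep it only with probability $\min_b\pi_v(b)/\pi_v(\sigma)$.

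Reveal the original outputs of successive cycles letter by letter, together with their end marks and the new coin tosses. At each step, all $k$ letters have the same conditional probability of being kept. The final output is therefore white if it is infinite.

Let $\omega_v$ be the probability that $v$ is a proper prefix of $V$, so that $\sum_v\omega_v=\ell$. The chain rule gives
$$H(V)=\sum_vP(V\text{ begins with }v)\,H(e_v,1-e_v)+\sum_v\omega_vH(\pi_v).$$
In the first sum, the weights total $\ell+1$ and the weighted sum of the $e_v$ is $1$. By concavity, that sum is at most $\log(3\ell+3)$. Thus
$$\sum_v\omega_v\bigl(1-H(\pi_v)\bigr)\le\varepsilon\ell+\log(3\ell+3).$$
The expected number of new erasures is $\sum_v\omega_v(1-k\min\pi_v)$. Pinsker's inequality gives $1-k\min\pi_v\le k\sqrt{(1-H(\pi_v))\ln k}$, so Cauchy–Schwarz bounds this number by $\eta\ell$. Since $\eta<1$, the repeated cycle has infinite output. Decisions change at a fraction at most $\eta$ of all times, which gives the last assertion. ∎

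In a non-degenerate discrete i.i.d. sequence, fix a value of positive probability. An *$n$-marker* is a run of $n$ copies of that value followed by a different value. Two $n$-markers never overlap.

**Lemma 3 (Truncation).** Let an eraser have frequencies $\lambda$. Let $1\le\theta(1)<\theta(2)<\cdots$ be stopping times with $E\theta(i)^4=O(i^4)$. Let $M_n$ be either $n$, or the index at which the first $n$-marker ends in an i.i.d. sequence whose $i$th term is known at time $\theta(i)$. Put $\Theta_n=\theta(M_n)$.

1. If $0\le g(T)\le T$ and $g(T)=o(T)$ almost surely, then $Eg(\Theta_n)=o(E\Theta_n)$.
2. The law of the cycle "run until $\Theta_n$, then return" tends to $\lambda$.

*Proof.* Let $\mu=\lceil2EM_n\rceil\le3E\Theta_n$. Then $P(M_n>i\mu)\le2^{-i}$. In the marker case this holds because each of $i$ disjoint stretches of length $\mu$ must be free of markers. Consequently,
$$E\Theta_n^2\le\sum_{i\ge1}\bigl(E\theta(i\mu)^4\bigr)^{1/2}\,2^{-(i-1)/2}=O\bigl((E\Theta_n)^2\bigr).$$
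Since $\Theta_n\ge n$, the ratio $g(\Theta_n)/\Theta_n$ tends to zero in $L^2$. Statement 1 follows by Cauchy–Schwarz.

For statement 2, let $g(T)$ be the absolute difference between the count of a word up to time $T$ and $T$ times its $\lambda$-probability. The return and the cycle boundary contribute $O(1)$ in expectation. ∎

**Proposition 1 (Blocks Suffice).** Every $\lambda\in\mathscr S$ with $r(\lambda)>0$ is a limit of laws of blocks. Moreover, $R=\max_{\lambda\in\mathscr S}r(\lambda)$.

*Proof.* Consider the following cycle. Draw a state privately from $\wp$, and erase until the source reaches it. For the next $T$ steps, draw the decisions from $\lambda(K_t\mid S_0,X_1^t,K_1^{t-1})$. Then return.

By condition 1 of Definition 4, these $T$ steps have exactly their $\lambda$-distribution. Summing condition 2 over the first kept time gives $P(V=v)\le Tk^{-|v|}$. Hence $H(V)\ge E|V|-\log T$, where $E|V|=r(\lambda)T$. As $T\to\infty$, Lemma 2 produces white cycles whose laws tend to $\lambda$ and whose lengths have exponential tails.

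Repeat one such cycle, and let $\theta(m)$ be the time of the $m$th output. It is bounded by a sum of $m$ i.i.d. variables with exponential tails, each extending through the next cycle with nonempty output. Running until $\theta(m)$ and returning is therefore a block. By Lemma 3, the laws of these blocks tend to the law of the cycle. This proves the first assertion, and shows that $r(\lambda)\le R$.

Conversely, run any annihilator for $T$ steps and return. Since $V_T$ is a prefix of white noise,
$$P(V_T=v)\le k^{-|v|},\qquad\text{and so}\qquad H(V_T)\ge E|V_T|.\tag{1}$$
If its rate is positive, Lemma 2 gives white cycles whose rates approach it. Thus $R\le\sup_{\mathscr S}r$, and the supremum is attained by compactness. ∎

Fix $\lambda^+\in\mathscr S$ of rate $R$. Mixing it with $\lambda^0$ and applying Proposition 1 shows that the rates of blocks are dense in $[0,R]$.

## IV. A Machine That Recycles Erased Information

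### A. Functional Description

The *record* of a block is $Z=(X_1^\tau,K_1^\tau)$. Write $x(z)$ for the input word of a record $z$, and $P(z)$ for its probability.

We drive each block by a uniform seed $u\in[0,1)$, in such a way that the seeds producing $z$ on input $x(z)$ form a half-open interval $I_z$. This is always possible by the interval method [16]. At each decision (keep or erase, stop or continue), subdivide the current interval according to the conditional probabilities of the decisions, and follow the part containing $u$. Then
$$P(z)=p(x(z))\,|I_z|.$$
All words have positive probability under $G$. Hence every record that can occur, on any input and with any seed, has $P(z)>0$.

Let the block have size $m$. For each $y\in\Sigma^m$, the records with output $y$ have total probability $k^{-m}$. We can therefore partition $[0,1)$ into half-open intervals $J_z$, indexed by these records, with $|J_z|=k^mP(z)$. Let $\varphi_z:I_z\to J_z$ be the increasing affine bijection. Its slope is
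$$s(z)=k^m\,p(x(z)).\tag{2}$$

### B. Operational Description

Given blocks $B_1,B_2,\dots$, the *recycling machine* starts with a uniform seed $U_0$. Step $j$ consists of two actions:

1. Run $B_j$ on the stream with seed $U_{j-1}$, obtaining a record $Z_j$ with length $\tau_j$ and output $Y_j$.
2. Set $U_j=\varphi_{Z_j}(U_{j-1})$.

Given $Y_1,\dots,Y_n$, any $u\in[0,1)$ can be *unwound*. Find the record $z$ of $B_n$ with output $Y_n$ and $u\in J_z$, replace $u$ by $\varphi_z^{-1}(u)$, and continue with $B_{n-1}$. On every input, unwinding $U_n$ yields the true records $Z_n,\dots,Z_1$.

**Proposition 2 (Properties of the Recycling Machine).** The machine is an annihilator, and each $Z_j$ has the record distribution of $B_j$. Write $s_j=s(Z_j)$. There are almost surely finite random variables $d_j$ with the following properties.

1. Almost surely, $d_j\le3\tau_j+2j$ for all large $j$.
2. Suppose $A\ge d_j+\sum_{i<j}\log s_i$ for all $j$. Then every seed $u$ with $|u-U_0|<k^{-A}$ gives the same records as $U_0$ on the observed stream.
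3. Suppose $A\ge d_j-\sum_{j<i\le n}\log s_i$ for all $j\le n$. Then every $u$ with $|u-U_n|<k^{-A}$ unwinds to $Z_n,\dots,Z_1$.

*Proof.* Assume inductively that $Y_1,\dots,Y_{j-1},U_{j-1}$ are independent and uniform. By the strong Markov property, the unread stream has law $p$ and is independent of them. Thus $Z_j$ has the stated distribution. The relative position $\xi_j$ of $U_{j-1}$ in $I_{Z_j}$ is uniform and independent of $Z_j$, and the pair is independent of the earlier outputs.

Given $Y_j=y$, a record $z$ with output $y$ has probability $|J_z|$, and $U_j$ is then uniform on $J_z$. Hence $U_j$ is uniform given $Y_1,\dots,Y_j$. This completes the induction.

Define
$$d_j=-\log\bigl(P(Z_j)\min(\xi_j,1-\xi_j)\bigr).$$
There are at most $(2k)^n$ records of length $n$. So $P(Z_j)<k^{-j}(4k)^{-\tau_j}$ has probability at most $k^{-j}$. Also, $\min(\xi_j,1-\xi_j)<k^{-j}$ has probability at most $2k^{-j}$. Since $\log(4k)\le3$, statement 1 follows by Borel–Cantelli.

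Both $|I_z|$ and $|J_z|$ are at least $P(z)$. Therefore $U_{j-1}$ is at distance at least $k^{-d_j}$ from the ends of $I_{Z_j}$, and the same holds for $U_j$ in $J_{Z_j}$. As long as the records agree, step $i$ multiplies a perturbation by $s_i$, and unwinding that step divides it by $s_i$. Statements 2 and 3 follow by forward and backward induction. ∎

## V. Lossless and Deterministic Annihilation

Fix a block $B$ of size $m$, length $\tau$, rate $r=m/E\tau$ and law $\lambda_B$. Applying the strong law to its repetition gives $E[-\log p(X_1^\tau)]=hE\tau$. By (2),
$$\gamma:=E\log s(Z)=(r-h)E\tau.$$
The sign of $\gamma$ determines the direction of time in which errors in the register shrink.

Call step $j$ *ordinary* if $B_j$ is the block formed by $j$ independent copies of $B$. Chernoff bounds and Borel–Cantelli, which needs no independence between different steps, show that almost surely along ordinary steps,
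$$\tau_j=(E\tau+o(1))\,j,\qquad \log s_j=(\gamma+o(1))\,j,\qquad d_j=O(j).\tag{3}$$
Likewise, word frequencies within $Z_j$ tend to $\lambda_B$. Indeed, up to a bounded error, the count of a word of length $w$ splits into $w+1$ sums of independent variables with exponential tails.

### A. Construction of a Lossless Annihilator

**Proposition 3 (Recovery of Erased Symbols).** If $r>h$, there is a lossless annihilator with frequencies $\lambda_B$ and delay $O(T^{3/4})$ almost surely. Its decoder also recovers the decisions $K_t$ on the decoded prefix. The time $\theta(i)$ of its $i$th output satisfies $E\theta(i)^4=O(i^4)$.

*Proof.* Make every step ordinary, except those with square index. At step $j=c^2$, transcribe the first $F_c=\lceil c^{5/2}\rceil$ base-$k$ digits of the seed, and return. This is a block whose intervals $I_z$ are $k$-adic. Exponential tails, Borel–Cantelli, (2) and Proposition 2 give, almost surely,
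$$\tau_{c^2}+|\log s_{c^2}|+d_{c^2}=O(c^{5/2}).$$

Let *epoch* $c$ consist of step $c^2$ and the following $2c$ ordinary steps. By (3), those ordinary steps contribute $(2\gamma+o(1))c^3$ to $\sum\log s_j$. Since $\gamma>0$, the following hold in every sufficiently late epoch:

- each ordinary step has $\log s_j>0$;
- the sum of $\log s_j$ over the whole epoch is positive;
- the sum over its ordinary steps exceeds $d_{c^2}$.

Put $n=b^2-1$ and consider $d_j-\sum_{j<i\le n}\log s_i$ for $j\le n$. If $j$ is an ordinary step of a late epoch, this is at most $d_j=O(b^2)$. If $j$ is the first step of a late epoch, it is negative. For the finitely many remaining $j$, it is bounded above independently of $b$. So for all large $b$, each of these quantities is less than $F_b$.

The block sizes are fixed in advance, so the decoder can split the output into $Y_1,Y_2,\dots$. The word $Y_{b^2}$ specifies an interval of length $k^{-F_b}$ that contains $U_n$. If all points of this interval unwind to the same records, the decoder announces those records. Otherwise it retains its previous announcement.

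The true $U_n$ lies in the interval, so the decoder never errs, whatever the input. By Proposition 2(3), under $G$ it succeeds for all large $b$.

Epoch $c$ reads $O(c^3)$ symbols and begins at a time of order $c^4$. Eventually at most two epochs are undecoded, which gives the delay bound. The square steps occupy a vanishing fraction of time, so the frequencies are $\lambda_B$.

Finally, let $m_j$ be the size of $B_j$. Then $\|\tau_j\|_4=O(m_j)$, and the sizes up to the step containing the $i$th output sum to $O(i)$. Minkowski's inequality gives the moment bound. ∎

### B. Construction of a Deterministic Annihilator

**Proposition 4 (Removal of the Seed).** If $r<h$, there is a deterministic annihilator with frequencies $\lambda_B$.

*Proof.* Make every step ordinary. The machine then has frequencies $\lambda_B$. Since $\gamma<0$, (3) gives
$$\sup_j\Bigl(d_j+\sum_{i<j}\log s_i\Bigr)<\infty\quad\text{almost surely}.$$
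Let $D_n$ be the dyadic interval of length $2^{-n}$ containing $U_0$. Let $A_n$ be the event that two seeds in $D_n$ ever decide differently on the stream. By Proposition 2(2), $P(A_n)\to0$.

Call time $t$ *$n$-critical* if all seeds in $D_n$ have agreed before $t$, but would disagree at $t$ for some value of $X_t$. This is determined before $X_t$ is read. At the first such time, a disagreement occurs with conditional probability at least $a$. Thus an $n$-critical time exists with probability at most $P(A_n)/a$. Almost surely, some $n$ has no critical time.

Now draw the binary digits of $U_0$ only when needed. With $n$ digits known, draw another if the coming time is $n$-critical; otherwise read the next symbol. Only finitely many digits are ever drawn.

These digits can be taken from the stream by von Neumann's device [17]. Suspend the machine at the current state $q$, and erase two successive excursions from $q$ to $q$. If their first symbols differ, their order gives a fair bit. Otherwise repeat. By the strong Markov property, this simulates the machine on a stream of law $p$ with independent fair digits. The output is therefore white. The interruptions have finite total length, so the frequencies are unchanged. ∎

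## VI. Isomorphism by Erasure

Merging states with the same law $p_q$ changes neither the stream nor $h$ and $R$. In this section and the next, we assume that this has been done.

The state of the stationary source is then a function of the past symbols; see [18]. Here is the short argument. Both $H(X_1^L\mid X_{\le0})$ and $H(X_1^L\mid X_{\le0},S_0)$ equal $Lh$. Hence the conditional law of the future given $X_{\le0}$ is $p_{S_0}$, which identifies $S_0$.

**Proposition 5 (Factor and Isomorphism Theorem for Erasure).** Let $0<r<R$.

1. A deterministic stationary annihilator of rate $r$ exists if and only if $r\le h$.
2. An invertible stationary annihilator of rate $r$ exists if and only if $r\ge h$.
3. A stationary annihilator of rate $r$ with both properties exists if and only if $r=h$.

The necessity assertions also hold for $r=R$.

*Proof.* **(Necessity.)** We use Abramov's formula [19]: if almost every orbit of an invertible probability-preserving map visits a set of measure $r$, the first-return map has $1/r$ times the entropy of the original map. Apply it to the process $(X,K)$ and the set $\{K_0=1\}$.

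In the deterministic case, $(X,K)$ is ergodic with entropy $h$. The white output is a factor of the first-return system, so $1\le h/r$. In the invertible case, the white output generates the first-return system. Then $(X,K)$ has entropy $r$, so $h\le r$.

**(Sufficiency.)** The set $\mathscr S_r=\{\lambda\in\mathscr S:r(\lambda)=r\}$ is nonempty, compact and metrizable. We show that each permitted property holds on a residual subset.

*Step 1: Two error functions.* Put
$$\alpha(\lambda)=\inf_f\lambda(K_0\ne f),$$
where $f$ ranges over functions of finitely many $(S_t,X_t)$ with $t\le0$. If $\alpha(\lambda)=0$, then $\lambda$ is deterministic.

Number the kept times so that $t_{-1}<0\le t_0$. Write $W_i=X_{t_i}$, and let $\Xi=X_{t_{-1}+1}\cdots X_{t_0}$ be the segment containing time $0$. Put
$$\beta(\lambda)=1-\sup_{w\ge1,\,g}\lambda\bigl(t_{-w},\dots,t_w\text{ exist and }\Xi=g(W_{-w},\dots,W_w)\bigr).$$
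If $\beta(\lambda)=0$, then symbols are kept almost surely, hence infinitely often in both directions by recurrence. Moreover, $\Xi$ is a function of $(W_i)$.

The law of $(\Xi,W)$ under $\lambda$ is its law given $K_0=1$, weighted by $|\Xi|$, so the two laws have the same null sets. The conditional law is invariant under moving the origin to the next kept time. Thus the output determines every segment, and $\lambda$ is invertible.

The error events for $\alpha$ are cylinder events, and the success events for $\beta$ are open. Both functions are therefore upper semicontinuous. Also, mixing a law with weight $\eta$ of another law increases either function by at most $\eta$.

*Step 2: If a block $B$ has rate less than $h$, then $\lambda_B$ is a limit of laws in $\mathscr S$ along which $\alpha\to0$.*

Run the annihilator of Proposition 4. Stop when the i.i.d. sequence of source excursions from $q_0$ completes an $n$-marker. By Lemma 3, the laws of these cycles tend to $\lambda_B$, and $E|V|\to\infty$.

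Markers do not overlap, so the cycle boundaries are exactly the ends of markers. Each decision is therefore a function of the past of $(S,X)$.

The output of a cycle is a prefix of white noise, so $H(V)\ge E|V|$ as in (1). Lemma 2 makes the cycle white while changing a vanishing fraction of its decisions. The corrected laws have the required properties.

*Step 3: If $B$ has rate greater than $h$, then $\lambda_B$ is a limit of laws in $\mathscr S$ along which $\beta\to0$.*

Run the annihilator of Proposition 3 until its *output* completes an $n$-marker, and then return. This stops white noise at one of its own stopping times, so the cycle is white. By Lemma 3, its law tends to $\lambda_B$.

The two-sided output reveals the cycle boundaries through its markers. Apply the decoder to each cycle. It recovers every segment whose two bounding kept times lie in the decoded prefix.

In a run of length $T$, the other segments occupy $o(T)$ times almost surely, because the delay is $o(T)$ and kept times have a positive limiting frequency. The return has bounded mean length. By Lemma 3(1), the stationary probability that $\Xi$ is not recovered tends to zero. Approximating the decoder by a function of finitely many $W_i$ gives $\beta\to0$.

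*Step 4: Category.* Let $\lambda\in\mathscr S_r$, and suppose $r\le h$. Mix in a little of $\lambda^0$ to make the rate less than $h$. Approximate the result by the law of a block, using Proposition 1, and apply Step 2.

This gives a law arbitrarily close to $\lambda$ with arbitrarily small $\alpha$. Since $0<r<R$, mixing in a little of $\lambda^0$ or $\lambda^+$ restores the rate to exactly $r$. Hence $\{\alpha<\varepsilon\}$ is open and dense in $\mathscr S_r$ for every $\varepsilon>0$.

If $r\ge h$, begin by mixing in $\lambda^+$, and use Step 3. The same reasoning shows that $\{\beta<\varepsilon\}$ is open and dense. Baire's theorem now gives statements 1 and 2. When $r=h$ it applies to both families at once, which gives statement 3. ∎

## VII. Performance of Semantic Annihilators

We first show that an annihilator of low rate discards evidence needed for classification. The random coding argument is the standard one for channel resolvability [20].

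**Proposition 6 (Cost of a Low Rate).** An annihilator of rate $r$ has loss at least $h-r$. If $r<h$, there are also $c>0$ and laws $P_T$ on $\Sigma^T$ such that:

1. a test on $X_1^T$ distinguishes $P_T$ from $G$, with both error probabilities tending to zero;
2. for all large $T$, every test on $V_T$ has error probabilities summing to at least $c$.

*Proof.* The first assertion follows from $H(V_T)\le E|V_T|+\log(T+1)$.

Choose $r<r'<h'<h$. By Markov's inequality, $P(|V_T|\le r'T)\ge2c$ for some $c>0$ and all large $T$. Draw $M=\lceil k^{h'T}\rceil$ independent words of length $T$ from $p$, and let $P_T$ be their empirical law.

The probability of an output $v$ under $P_T$ is an average of $M$ independent variables in $[0,1]$ with mean $P(V_T=v)$. Its expected absolute deviation is thus at most $\sqrt{P(V_T=v)/M}$. The sum of these bounds over $|v|\le r'T$ is at most $\sqrt{2k^{r'T}/M}$, which tends to zero. So, with probability tending to one over the draw, the two output laws have common mass at least $c$.

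Now consider the set of drawn words with $p(x)\le k^{-(h+h')T/2}$. Its probability under $G$ tends to zero, while its expected $P_T$-probability tends to one. Some sequence of draws therefore satisfies both statements. ∎

**Proposition 7 (Main Result).** Let $G$ be a strongly connected PFSA with positive symbol probabilities, entropy rate $h$ and erasure capacity $R$.

1. The infimum of the losses of its annihilators is $\max(h-R,0)$.
2. If $h<R$, then $G$ has a lossless annihilator with delay $O(T^{3/4})$ almost surely. It also has a stationary annihilator of rate $h$ that is both deterministic and invertible.
3. If $h>R$, then $G$ has no lossless annihilator and no invertible stationary annihilator.

*Proof.* Proposition 6 gives the lower bound in statement 1. For the upper bound, choose a block of rate $r$ just below $\min(h,R)$ and apply Proposition 4. The output is a function of the input, so by (1),
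$$H(X_1^T\mid V_T)=H(X_1^T)-H(V_T)\le(h-r)T+o(T).$$

Statement 2 follows from Propositions 1, 3 and 5.

A lossless annihilator has zero loss, since $H(X_1^T\mid V_T)\le E(T-|\mathcal D(V_T)|)=o(T)$. An invertible stationary annihilator has $h\le r(\lambda)\le R$. Both are impossible when $h>R$. ∎

**Corollary 1 (To Proposition 7).** If $h<R$, a single annihilator has both of the following properties.

1. For an arbitrary source, its output is infinite and white if and only if the source has law $p$.
2. Fix $0<\varepsilon<1$. Any test for $G$ on the first $\lfloor(1-\varepsilon)T\rfloor$ raw symbols can be replaced by a test on $V_T$. The probability of rejecting $G$ increases by at most $o(1)$, uniformly in the test. The probability of acceptance does not increase under any source.

*Proof.* Take a lossless annihilator. Its output under $G$ is white, so on almost every white sequence its decoder produces arbitrarily long prefixes. The decoder never errs. Any source with white output therefore has the law of decoded white noise, which is $p$.

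For statement 2, reject if too few symbols have been decoded, and otherwise apply the given test. ∎

**Remark 1.** A row $\pi$ is a mixture in which the uniform law has weight $k\min\pi$. By strict concavity,
$$H(\pi)\ge k\min\pi,\tag{4}$$
with strict inequality when $\pi$ is positive and non-uniform. The rate of the annihilator in [1] is the $\wp$-average of the harmonic means of the rows. Each harmonic mean is less than $k\min\pi$. That annihilator thus has rate less than $h$ on every pattern, and Proposition 6 applies to it.

## VIII. Verification of the Criterion

Both sides of the threshold occur among very small patterns.

**Example 1.** For a non-uniform memoryless pattern with row $\pi$, every $\lambda\in\mathscr S$ satisfies $r(\lambda)/k=\lambda(K_0=1,X_0=\sigma)\le\pi(\sigma)$. By (4), $R\le k\min\pi<h$.

**Example 2.** Consider the binary chain that changes symbol with probability $0.9$, for which $h<0.47$. After a kept symbol, the mean wait is $10/9$ for the other symbol and $2$ for the same symbol. Transcription gives $R\ge9/14>h$.

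We now turn to large patterns. Let $\nu$ be a law on rows whose entries are at least $a>0$. Assume that its mean is the uniform row and that it is not a point mass. Then $h_\nu=E_\nu H(\pi)$ lies in $(0,1)$.

Form an $n$-state automaton by choosing each transition uniformly and each row from $\nu$, all independently. Every closed strongly connected component, with any start state, is a pattern.

The next lemma uses the familiar local tree structure of sparse random digraphs, as in [21].

**Lemma 4 (Local Averages).** Fix $L$. Let $f(q)$ be a bounded measurable function of the rows reached from $q$ by words of length less than $L$. Let $\bar f$ be its mean when distinct words are assigned independent rows of law $\nu$. Then $\sum_q\wp(q)f(q)\to\bar f$ in probability, uniformly over closed components.

*Proof.* Put $t=\lfloor(\log n)/20\rfloor$. Explore breadth first from $q$, exposing all transitions out of states at distance less than $2t+L$. There are $O(n^{1/10})$ of them. Each hits a previously seen state with conditional probability $O(n^{-9/10})$, so two such hits have probability $O(n^{-8/5})$. With probability tending to one, every exploration is therefore a tree with at most one extra edge. Fix such a transition table.

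Call a state *clean* if distinct words of length at most $t+L$ lead from it to distinct states. An unclean state reached from $q$ in $t$ steps must lie on the tree path from $q$ to the tail of the extra edge. There are at most $2t+L$ such states.

Each is reached by at most two paths of length $t$. At most one path avoids the extra edge. A path using that edge is determined by the number of uses, and its length strictly increases with that number. So, whatever the rows, the walk is at an unclean state at time $t$ with probability at most $2(2t+L)(1-a)^t=o(1)$.

Let $\Pi$ be the state transition matrix, and let $\delta^\star$ extend $\delta$ to words. Then
$$\Pi^tf(q)=\sum_{|x|=t}p_q(x)\,f(\delta^\star(q,x)).$$
For clean $q$, the values of $f$ in this sum are independent, have mean $\bar f$, and are independent of the weights. The squared weights sum to at most $(1-a)^t$. By Hoeffding's inequality, any fixed deviation from $\bar f$ has probability $o(1/n)$.

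It follows that $\max_q|\Pi^{2t}f(q)-\bar f|\to0$ in probability. Averaging against $\wp=\wp\Pi^{2t}$ proves the lemma. ∎

**Proposition 8 (Typical Patterns Are Losslessly Annihilable).** For every $\varepsilon>0$, with probability tending to one as $n\to\infty$, every closed component in this model satisfies
$$|h-h_\nu|\le\varepsilon,\qquad R\ge h_\nu+\frac{1-h_\nu}{k}-\varepsilon.$$
In particular, $h<R$ with probability tending to one.

*Proof.* The estimate for $h$ is Lemma 4 applied to the entropy of a row.

Fix $0<\rho<h_\nu$ and a large $L$, and put $\ell=\lfloor\rho L\rfloor$. Treat a window of $L$ symbols as follows. During the first $L-\ell$ positions, transcribe a fresh private white sequence, obtaining a word $V'$. Then keep the last $\ell$ symbols, which form a word $V''$. For a window starting in state $q$, set
$$f_1(q)=E_q|V'|,\qquad f_2(q)=H_q(V'').$$
Given the input, $V'$ is a prefix of white noise. The argument of (1) therefore gives
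$$H_q(V',V'')\ge f_1(q)+f_2(q).\tag{5}$$

Consider the tree with independent rows. Averaged over the rows, the input $X=X_1^L$ is uniform, so $\bar f_1=(L-\ell)/k$.

To estimate $\bar f_2$, condition on $X$ and on the rows along its path, as in the spine method [22]. The other rows remain independent with law $\nu$. Let $P''$ be the law of $V''$ given all rows. Then $P''(V'')$ is the total probability of the words that share the last $\ell$ symbols of $X$.

The word $X$ contributes $p(X)$. The words that first differ from $X$ at position $j+1\le L-\ell$ contribute at most $(1-a)^jk^{-\ell}$ in conditional expectation. Summing over $j$ and applying Jensen's inequality gives
$$\bar f_2\ge E\bigl[-\log\bigl(p(X)+k^{-\ell}/a\bigr)\bigr]\ge E\min\{-\log p(X),\ell\}-\log(2/a).$$
Here $-\log p(X)$ is a sum of $L$ bounded i.i.d. variables with mean $h_\nu>\rho$. Hence $\bar f_2\ge\ell-o(L)$.

By Lemma 4, with probability tending to one, the $\wp$-averages of $f_1$ and $f_2$ are within $1$ of $\bar f_1$ and $\bar f_2$ in every closed component. Fix such a component and form a cycle. Wait for a state drawn privately from $\wp$, process $N$ windows, and return.

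Each window starts in a state of law $\wp$, and given that state it is independent of the earlier windows. The output $V$, together with the $N$ lengths $|V'|$, determines all the pairs $(V',V'')$. By (5),
$$H(V)\ge N\bigl(\bar f_1+\bar f_2-2-\log(L+1)\bigr),\qquad \bigl|E|V|-N(\bar f_1+\ell)\bigr|\le N.$$
Thus $H(V)\ge(1-\varepsilon_L)E|V|$, where $\varepsilon_L\to0$ as $L\to\infty$, independently of $n$ and $N$.

Apply Lemma 2 and let $N\to\infty$ with the component fixed. The two waiting periods become negligible, and we obtain
$$R\ge\rho+\frac{1-\rho}{k}-\varepsilon_L',$$
where $\varepsilon'_L\to0$ independently of $n$. Choosing $\rho$ close to $h_\nu$, and then $L$ large, completes the proof. ∎

## IX. Summary, Conclusions & Future Work

For strongly connected PFSA with positive symbol probabilities, the infimum of the information lost in annihilation is $\max(h-R,0)$ per symbol. When $h<R$, the choices of which symbols to keep can carry everything that was erased earlier. The annihilator then acts as an invertible whitening filter, and on the stationary stream it can be deterministic and time-invariant. This is the typical situation for the random patterns of Section VIII.

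Several questions remain. At $h=R$ the infimum of the loss is zero, but we have not determined when exact recovery is possible. The capacity $R$ is given by an optimization, for which we have no general closed form. The recycling machine uses an exact real register, and we make no claim about its running time or about the cost of testing its output for whiteness. Finally, the isomorphism of Proposition 5 comes from a category argument and may consult the infinite past. It would be valuable to make each of its decisions depend on an almost surely finite window.
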